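# Convolutional Bandits, One Frequency at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for convolutional neural bandits gain a power of the input dimension $d$ over their fully-connected counterparts, but decay only once the horizon $T$ is exponential in $d$. We determine what the convolutional prior allows at polynomial horizons. Let the reward be a Gaussian process on the sphere whose covariance is the two-layer Convolutional Neural Tangent Kernel (CNTK). We prove that its expected maximum is $(\Lambda+o(1))\sqrt{2\log d}$, with a variational formula for $\Lambda$, and that sums of boundedly many sinusoids nearly attain it. When every input is available and $T=d^{\alpha}$, the optimal Bayesian regret per step, as a fraction of this maximum, converges to $1-\sqrt{\min(\alpha,1)}$. Policies that add one sinusoid at a time attain the limit. For arbitrary contexts and action sets of any size, average regret vanishes after quasi-polynomially many steps.

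## 1 Introduction

Neural contextual bandits are commonly analyzed through the tangent kernel of the network. Kassraie and Krause (2022) do so for a two-layer convolutional network, whose kernel is the fully-connected Neural Tangent Kernel (NTK) averaged over cyclic shifts. Their regret bound is of order $T^{1-1/2d}$ for both architectures, with a coefficient smaller by about $\sqrt d$ in the convolutional case. They caution that a smaller upper bound need not mean smaller regret. Moreover, $T^{-1/2d}$ tends to one at every subexponential horizon, and in their experiments $T$ is comparable to $d$.

We ask what a reward drawn from the convolutional prior looks like in high dimension, and how quickly its best inputs can be found. Averaging over shifts does more than rescale the problem. Nearly the whole maximum is attained on signals with a few Fourier modes. These modes interact, yet a learner loses nothing to leading order by choosing them one after another.

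**Related Work.** Bounds based on information gain go back to Srinivas et al. (2010). Beyond Kassraie and Krause (2022), symmetric bandit problems in fixed dimension are studied by Brown et al. (2024) and Dorn et al. (2026). In growing dimension, Mei et al. (2021) quantify the gain from invariance for regression on uniform inputs, which are far from the sparse signals that matter here. Singhvi et al. (2026) find exact high-dimensional Bayesian regret for linear rewards.

The fully-connected prior is a spherical spin glass, for which Subag (2021) and Huang and Sellke (2021) study optimization. The convolutional prior keeps only interactions whose frequencies sum to zero. Similar selection rules occur in random lasers, where concentration of power on few modes has been studied numerically (Gradenigo et al., 2020). Tsuzuku and Sato (2019) observe that convolutional networks are sensitive to Fourier directions. The closest rigorous estimate we know is the tensor norm bound of Boedihardjo (2024), which gives $O(\log^2d)$ for each fixed-degree component of our reward.

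Our proofs borrow several ideas: dyadic decomposition of tensors (Friedman and Wigderson, 1995), sampling of convolutions (Croot and Sisask, 2010), containers (Balogh et al., 2015), and counting sets by additive dimension (Green, 2005). The limiting problem is a nonhierarchical random energy model, similar to that of Bolthausen and Kistler (2006). Greedy search can miss the maximum even in hierarchical models of this kind (Addario-Berry and Maillard, 2020). We prove that it does not do so here.

**Contributions.**

- We find the expected maximum of the CNTK process, including its leading constant (Theorem 4.1).
- We find the optimal Bayesian regret to leading order at every polynomial horizon. The lower bound covers all policies, regardless of computation (Theorem 4.2).
- We bound the regret for arbitrary contexts, with logarithmic dependence on $d$ and none on the number of actions (Theorem 5.1).

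## 2 Problem Statement

At step $t$ the learner sees a nonempty compact *menu* $\mathcal A_t\subset\mathbb S^{d-1}$, such as the columns of a context matrix. It picks $x_t\in\mathcal A_t$ and observes $y_t=f(x_t)+\epsilon_t$. Its regret is
$$R_T=\sum_{t\le T}\Big(\max_{x\in\mathcal A_t}f(x)-f(x_t)\Big).$$
Menus may depend on past observations, but carry no other information about $f$. We write $R_T^*$ for the infimum of $\mathbb ER_T$ over policies when every menu is the whole sphere.

### 2.1 Assumptions

We work in the Bayesian setting: $f\sim\mathrm{GP}(0,k_{\rm CNN})$, and the noise is i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$ fixed. Limits are taken as $d\to\infty$, with no arithmetic condition on $d$.

### 2.2 The Convolutional Neural Tangent Kernel

Let $c_l$ be the cyclic shift by $l$. Then
$$k_{\rm CNN}(x,x')=\frac1d\sum_{l=1}^d\kappa(\langle x,c_lx'\rangle),\qquad \kappa(u)=\frac{\sqrt{1-u^2}+2u(\pi-\arccos u)}{2\pi}=\sum_{k\ge0}a_ku^k.$$
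Since $2\pi\kappa''(u)=2(1-u^2)^{-1/2}+(1-u^2)^{-3/2}$, we have
$$a_k\ge0,\qquad \sum_ka_k=1,\qquad a_k=O(k^{-3/2}),\qquad a_k=0\ \text{ for odd }k\ge3.\tag{1}$$

Let $\hat x$ be the unitary Fourier transform of $x$ on $\mathbb Z_d$. A *relation* is an ordered tuple $J=(j_1,\dots,j_k)$, possibly empty, whose sum is zero in $\mathbb Z_d$. Write $|J|=k$ and $z^J=\prod_iz(j_i)$. By orthogonality of characters,
$$\frac1d\sum_l\langle x,c_lx'\rangle^k=\sum_{|J|=k}\hat x^J\,\overline{\hat x'^J}.$$
We may therefore take
$$f(x)=\operatorname{Re}\sum_J\sqrt{a_{|J|}}\;g_J\,\hat x^J,\tag{2}$$
where the real and imaginary parts of the $g_J$ are independent standard Gaussians. This defines $f$ on the whole unit ball. We write $P_g$ for the terms with $|J|\le K$, and $f^{>K}$ for the rest.

## 3 Warm-up: Sinusoids as Independent Arms

Let $e_0$ be the constant unit vector, and let $e_j(n)=\sqrt{2/d}\cos(2\pi jn/d)$ for $0<j<d/2$. Take nonnegative masses $m=(m_0,\dots,m_r)$ with sum at most one, and independent uniform angles $\theta_i$. Define
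$$Y_i=m_0+\sum_{l=1}^im_l\cos\theta_l,\qquad V_i(m)=\mathbb E\kappa(Y_i)-\mathbb E\kappa(Y_{i-1}).$$

**Lemma 3.1.** *Let $x=\sqrt{m_0}e_0+\sum_{1\le l<i}\sqrt{m_l}e_{j_l}$, with distinct frequencies. As $j$ ranges over the unused frequencies, the increments $f(x+\sqrt{m_i}e_j)-f(x)$ are independent centered Gaussians with variance at least $V_i(m)$.*

*Proof.* The increment consists of the terms of (2) that contain $j$ or $-j$, and otherwise only frequencies of $x$. These sets of terms are disjoint for different $j$. The terms in which each nonzero frequency appears as often as its negative contribute variance exactly $V_i(m)$. ∎

The best of $n$ candidates thus gains at least about $\sqrt{2V_i\log n}$. This suggests the constant
$$\Lambda=\sup_{r,\,m}\ \sum_{i=1}^r\sqrt{V_i(m)}.\tag{3}$$
Appending a mass only increases the sum, so we may restrict to masses that sum to one.

A single sinusoid gives $V_1=(6-\pi)/(2\pi^2)$, but is not optimal. Moving mass $t$ to a second sinusoid lowers $V_1$ by $O(t\log(1/t))$. It also creates $V_2\ge\frac{t^2}4\mathbb E\kappa''((1-t)\cos\theta)\ge ct$, whose square root exceeds the loss for small $t$.

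## 4 Main Result: Fourier Pursuit Is Optimal

Fix masses $m$ that sum to one. Choose $r+1$ disjoint pools of $\lfloor d/(2r+4)\rfloor$ frequencies in $(0,d/2)$. Let $u$ be the normalized sum of the $e_j$ in the last pool. It pads each query to unit norm while barely affecting the reward.

> **Fourier Pursuit.** Set $x^{(0)}=\sqrt{m_0}e_0$ and $n=\lfloor\min(T,d)/\log^3d\rfloor$. For $i=1,\dots,r$:
>
> 1. For each of the first $n$ frequencies $j$ in pool $i$, play $x^{(i-1)}+\sqrt{m_i}e_j+(\sum_{l>i}m_l)^{1/2}u$ for $\lceil\log d\rceil$ steps.
> 2. Let $j_i$ have the largest average reward, and set $x^{(i)}=x^{(i-1)}+\sqrt{m_i}e_{j_i}$.
>
> Play $x^{(r)}$ in all remaining steps.

**Theorem 4.1.** *We have $0<\Lambda<\infty$, and*
$$\mathbb E\max_{x\in\mathbb S^{d-1}}f(x)=(\Lambda+o(1))\sqrt{2\log d}.$$

**Theorem 4.2.** *Let $T=d^{\alpha+o(1)}$ with $\alpha>0$ fixed.*

1. *Uniformly over policies and menus, $\frac1T\sum_t\mathbb Ef(x_t)\le(\Lambda+o(1))\sqrt{2\log\min(T,d)}$.*
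2. *Fourier Pursuit satisfies $\frac1T\sum_t\mathbb Ef(x_t)\ge\big(\sum_i\sqrt{V_i(m)}-o(1)\big)\sqrt{2\log\min(T,d)}$.*

*Consequently,*
$$\frac{R_T^*}{T\,\mathbb E\max f}\longrightarrow1-\sqrt{\min(\alpha,1)}.$$

The policy uses at most $rd^r$ different inputs. For any prescribed error, the same limit therefore holds up to that error with a fixed menu of polynomial size.

**Proof Idea.** The difficulty lies in the upper bounds on the reward. Appendix A shows that high degrees are negligible, as are terms containing three small Fourier coefficients. This reduces the problem to signals with boundedly many frequencies.

Appendix B counts these signals. There are $O(d^q)$ frequency sets of additive dimension $q$, and a learner effectively examines only $O(T^q)$ of them. Searching over several frequencies jointly could still beat searching over them in turn. Lemma B.2 excludes this: whenever a joint search would help, merging those frequencies into one sinusoid does at least as well.

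**Comparison with Prior Work.** Under the fully-connected prior, the linear term alone has maximum of order $\sqrt d$. The posterior mean has expected squared RKHS norm at most $T$, so the expected reward per step is at most $\sqrt T$. With $T=d^\alpha$ and $\alpha<1$, a learner thus collects a vanishing fraction of the optimum. Under the convolutional prior it collects the fraction $\sqrt\alpha$. For example, $d^{1/4}$ steps yield half of the optimum. Collecting almost all of it still takes $d^{1-o(1)}$ steps. Neither effect is visible in the fixed-dimension bounds cited above.

## 5 Extension to Arbitrary Contexts

General menus need not contain sinusoids, but the bound on high degrees remains useful. Put $K=\lfloor\log T/(4\log d)\rfloor$ and $D=2d^K$. Let $\mu_{t-1}$ and $\sigma_{t-1}^2$ be the posterior mean and variance of $f$. Let $\tilde\sigma_{t-1}^2$ be the posterior variance computed from the same inputs with the kernel of $f^{>K}$. The learner plays
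$$x_t\in\arg\max_{x\in\mathcal A_t}\ \mu_{t-1}(x)+\beta s_t(x),\qquad s_t^2=\sigma_{t-1}^2-\tilde\sigma_{t-1}^2,\quad\beta=\sqrt D+\sqrt{2\log T}.$$
The split into a finite-rank part and a tail follows Vakili et al. (2021). Here the tail is controlled in the supremum norm.

**Theorem 5.1.** *For $d\ge2$, $T\ge d^8$ and arbitrary menus, this policy satisfies*
$$\mathbb ER_T\le C_\sigma\,T\,K^{-1/4}\sqrt{\log K\,\log(Kd)}.$$
*In particular, $\mathbb ER_T/T\to0$ if $\log T\ge(\log d)^{3+\varepsilon}$ for a fixed $\varepsilon>0$.*

## 6 Conclusion

In high dimension, a two-layer convolutional reward is nearly maximized by a few sinusoids, and choosing them in sequence is asymptotically optimal. Our results concern the Gaussian process prior, and we give no rate for the $o(1)$ terms. Lemmas B.2 and B.3 use the vanishing odd coefficients in (1). Whether sequential search stays optimal for deeper networks remains open.

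## A Details of the Reduction to Sparse Signals

We use the Gaussian union bound in the following form. Suppose centered Gaussians $X_U$ have *description lengths* $\ell(U)\ge1$ with $\sum_Ue^{-\ell(U)}\le1$. Then there is a random $\Xi$, with $\mathbb E\Xi$ bounded by an absolute constant, such that
$$|X_U|\le\Xi\sqrt{\ell(U)\operatorname{Var}X_U}\quad\text{for all }U.\tag{4}$$

### A.1 High Degrees

**Lemma A.1.** *For $K\ge2$, $\ \mathbb E\sup|f^{>K}|\le CK^{-1/4}\sqrt{\log K\log(Kd)}$.*

*Proof.* Let $h(z)$ be the part of (2) with $K<|J|\le2K$, as a function of $z=\hat x$ in the complex unit ball. Put $A=\sum_{K<k\le2K}a_k$. By (1) and summation over dyadic ranges, it suffices to prove
$$\mathbb E\sup|h|\le C\sqrt{A\log K\log(Kd)}.$$

We have $\mathbb E(h(z)-h(z'))^2\le4AK^2\|z-z'\|^2$. By Dudley's inequality, rounding coordinates toward zero on a grid of mesh $(Kd)^{-3}$ costs $O(\sqrt A)$.

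For $z$ on the grid, let $z_n$ keep its $2^n$ largest coordinates, with ties broken by index, and let $z_{-1}=0$. The increment $h(z_n)-h(z_{n-1})$ has description length $C2^n\log(Kd)$. Call its variance $v_n$. By (4), it remains to prove
$$\sum_n\sqrt{2^nv_n}\le C\sqrt{A\log K}.$$

Let $p=|z|^2$, let $B_n$ be the coordinates added at stage $n$, and put $t_n=\|z-z_n\|^2$. Draw $k$ independent steps from the subprobability $p$. Then $v_n=\sum_ka_k\pi_{k,n}$, where $\pi_{k,n}$ is the probability that the steps sum to zero, all lie in $B_0\cup\dots\cup B_n$, and at least one lies in $B_n$.

First, $2^nv_n\le4A$. This is clear for $n=0$. For $n\ge1$, put $s=2^{n-1}$ and $\delta=\max_{B_n}p$. The law $p$ contains a component of mass $\delta s$ that is uniform on the $s$ largest coordinates. If some step uses this component, the sum vanishes with conditional probability at most $1/s$. Otherwise, take a union bound over the position of a step in $B_n$. Together,
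$$\pi_{k,n}\le1/s+k\delta(1-\delta s)^{k-1}\le2/s.$$

Second, $2^n\delta\le4p(B_{n-1})$ and $\pi_{k,n}\le2K\delta\,\omega_{k,n}$. Here $\omega_{k,n}$ is the probability that $k-1$ steps lie in $B_0\cup\dots\cup B_n$ and have sum in $-B_n$. These events are disjoint for different $n$. Hence, for $I\subset\{1,\dots,n'\}$, Cauchy–Schwarz gives
$$\sum_{n\in I}\sqrt{2^nv_n}\le\Big(8KA(1-t_{n'})^K\sum_{n\in I}p(B_{n-1})\Big)^{1/2}.$$

Let $n_*$ be the first $n\ge0$ with $t_n\le(\log K)/K$. The stages $1\le n<n_*$ contribute at most $\sqrt{8A}$. The stages $n\ge n_*+2$ contribute at most $\sqrt{8A\log K}$. The first estimate covers the remaining stages, of which there are at most three. ∎

### A.2 Terms with Three Small Coefficients

Define
$$G_k(u_1,\dots,u_k)=\sum_{|J|=k}g_J\prod_iu_i(j_i).$$
Let $\|G_k\|$ be the supremum of $|G_k|$ over vectors in the unit ball. Let $\|G_k\|_\eta$ be the supremum when at least three of the vectors are *spread*, meaning $\|u_i\|_\infty^2\le\eta$.

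**Lemma A.2.** *For fixed $k$, $\ \mathbb E\|G_k\|\le C\sqrt{\log d}$. For $k\ge3$,*
$$\lim_{\eta\to0}\limsup_{d\to\infty}\frac{\mathbb E\|G_k\|_\eta}{\sqrt{\log d}}=0.$$

*Proof.* Constants may depend on $k$. Splitting into real and imaginary parts, we may take all quantities real. Round each $u_i(j)^2$ up to $p_i(j)=2^{-n}$, with $0\le n\le\lceil\log_2d\rceil$. Call $n$ the *level* of the pair $(i,j)$. By multilinearity we may assume $u_i(j)=\pm\sqrt{p_i(j)}$. Each $p_i$ has mass at most 3. For large $d$, spread vectors have $p_i\le2\eta$.

Let $N_n$ count the pairs of level at most $n$, and put $\nu_n=2^{-n}N_n$. Then $\sum_n\nu_n\le C$. Let $U_n$ be $\bigotimes_iu_i$ restricted to relations whose largest level is $n$. Each entry of a relation is determined by the others, so
$$\sum_n2^n\|U_n\|^2\le k3^{k-1}.\tag{5}$$
Listing pairs, levels and signs describes $U_n$ in length $CN_n\log d$. Now (4), (5) and Cauchy–Schwarz prove the first claim.

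For the second claim, we approximate $U_n$ by a tensor with a shorter description. Only levels with $2^{-n}\le2\eta$ contribute. Fix an integer $b\ge1$. Call a pair *coarse* if its level is at most $n-b$, and *fine* if its level lies in $(n-b,n]$. Let $\phi_n$ be the total mass of the fine pairs, so that $\sum_n\phi_n\le Cb$.

*Sampling.* Let $q_i(j)$ be the convolution of the $p_{i'}$, $i'\ne i$, restricted to levels at most $n$ and evaluated at $-j$. Keep every coarse pair. Keep each fine pair independently with probability $2^{-b}$, multiplying its mass by $2^b$. The resulting convolution $\tilde q_i(j)$ has mean $q_i(j)$.

Two terms of $\tilde q_i(j)$ are correlated only if they share fine pairs on a nonempty set $I$ of positions. The contribution of $I$ to the variance is at most
$$q_i(j)\,(2^{2b-n})^{|I|}\ \Big\|\mathop{\ast}_{i'\notin I\cup\{i\}}p_{i'}\Big\|_\infty.$$
If $|I|=1$, the last convolution includes a spread vector, so its supremum is at most $C\eta$. If $|I|\ge2$, we use $2^{-n}\le2\eta$. In all,
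$$\operatorname{Var}\tilde q_i(j)\le C_b\,\eta\,2^{-n}q_i(j).$$

Put $\tau=2^{-n-b}$, and call $(i,j)$ *covered* if $\tilde q_i(j)\ge\tau$. For $\eta$ small in terms of $b$,
$$q_i(j)\,\mathbb P\big((i,j)\text{ is not covered}\big)\le2\tau.$$
This is trivial if $q_i(j)\le2\tau$, and follows from Chebyshev's inequality otherwise.

Let $\tilde U_n$ retain the entries of $U_n$ all of whose fine pairs are covered. By Markov's inequality, some outcome of the sampling has all three of these properties:

- $\|U_n-\tilde U_n\|^2\le C\tau\phi_n$.
- At most $C2^{-b}N_n$ fine pairs are kept.
- $\sum_{i,j}\tilde q_i(j)\le C$, so at most $C2^{n+b}$ pairs are covered.

*Describing the two parts.* To describe $\tilde U_n$, first list the coarse and kept pairs with their levels and signs. These determine the set of covered pairs. Then select the fine pairs within that set, with their levels and signs. Thus
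$$\ell(\tilde U_n)\le C(1+N_{n-b}+2^{-b}N_n)\log d+N_n\log(C_b/\nu_n).$$
There are $O(\log d)$ levels, so concavity gives $\sum_n\nu_n\log(C_b/\nu_n)\le C_b'\log\log d$. By (5) and Cauchy–Schwarz,
$$\sum_n\|\tilde U_n\|\sqrt{\ell(\tilde U_n)}\le C\sqrt{(\eta+2^{-b})\log d+C'_b\log\log d}.$$

The remainder $U_n-\tilde U_n$ is described in length $CN_n\log d$ by also marking which pairs are covered. Its contribution is at most
$$C\sum_n\sqrt{2^{-b}\phi_n\nu_n\log d}\le C\sqrt{b2^{-b}\log d}.$$
Apply (4), and let $d\to\infty$, then $\eta\to0$, then $b\to\infty$. ∎

Lemmas A.1 and A.2 imply that $\mathbb E\sup|f|=O(\sqrt{\log d})$.

### A.3 Localization

For a subprobability $p$ on $\mathbb Z_d$, put $w_J=a_{|J|}\,p^J$. Define
$$Q_s(g)=\sup_p\sum_{|J|\le K}|g_J|\sqrt{w_J},$$
where $p$ ranges over subprobabilities with $p(j)=p(-j)$ and support of size at most $s$.

**Lemma A.3.** *For $K\ge2$ and $\varepsilon>0$ there is an $s$ with the following property. For all large $d$ there is a seminorm $\mathcal R$, with Gaussian expectation at most $\varepsilon\sqrt{\log d}$, such that every coefficient array $g$ satisfies*
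$$\sup_xP_g(x)\le(1+\varepsilon)Q_s(g)+\mathcal R(g).$$

*Proof.* Fix $x$ and a small $\eta$. Let $S_0=\{0\}\cup\{j:|\hat x(j)|^2>\eta\}$, and let $S_{i+1}$ be the $K$-fold sumset of $S_i$. These sets are nested and symmetric. For some $i\le1/\eta$, the mass of $|\hat x|^2$ on $S_{i+1}\setminus S_i$ is at most $\eta$. The size of $S_{i+1}$ is bounded in terms of $K$ and $\eta$.

Let $z$ and $y$ be the restrictions of $\hat x$ to $S_i$ and to the complement of $S_{i+1}$. Replace $\hat x$ by $z+y$, and discard the terms of degree at least three in $y$. The error is at most
$$\mathcal R(g)=\sum_{1\le k\le K}k\sqrt\eta\,\|G_k\|+\sum_{3\le k\le K}2^k\|G_k\|_\eta.$$
By Lemma A.2, this has the required expectation for small $\eta$.

Terms of degree one in $y$ vanish, since the remaining entry of such a relation lies in $S_{i+1}$. Take absolute values in the other terms. Those of degree two give $|y|^\top B|y|$ for a nonnegative matrix $B$ indexed by $\mathbb Z_d\setminus S_{i+1}$, with $B_{jj'}=0$ unless $j+j'\in S_{i+1}$. Average $B$ over transposition and over negation of indices. This preserves its quadratic form on even vectors.

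A walk of length $R$ from $j$ along nonzero entries of $B$ stays in a symmetric set $\Gamma_j$ of size at most $2(R+1)^{|S_{i+1}|}$. Bounding the spectral radius by the largest row sum gives
$$\|B\|^R\le\max_j\sum_{j'}(B^R)_{jj'}\le\max_j|\Gamma_j|^{1/2}\,\|B_{\Gamma_j}\|^R,$$
where $B_{\Gamma_j}$ is the principal submatrix. For a large constant $R$, some $j$ therefore has $\|B\|\le(1+\varepsilon)\|B_{\Gamma_j}\|$.

This submatrix has a nonnegative, even, unit top eigenvector $v$. The subprobability $p=|z|^2+\|y\|^2v^2$ has bounded support. The terms of degree zero and two in $y$ total at most $(1+\varepsilon)\sum_J|g_J|\sqrt{w_J}$ for this $p$. ∎

## B Details of the Sparse Problem

Fix $K\ge2$ and $s$. Let $S\subset\mathbb Z_d$ be symmetric, with $|S|\le s$. Form the rational vector space generated by symbols $v_j$, $j\in S$, subject to $v_{j_1}+\dots+v_{j_k}=0$ for each relation in $S$ of length at most $K$. In particular, $v_{-j}=-v_j$.

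A *flat* is a subspace $F$ spanned by some of the $v_j$. We write $J\subset F$ if $J$ is such a relation and all its entries have $v_j\in F$. An array $g$ is *$(L,\varepsilon)$-regular* if, for all such $S$ and $F$,
$$\sum_{J\subset F}|g_J|^2\le L^2(\dim F+\varepsilon).$$

### B.1 Counting Frequency Sets

**Lemma B.1.** *Fix $\varepsilon>0$. With probability tending to one, the Gaussian array $g$ is $(\sqrt{2\log d},\varepsilon)$-regular. If $T=d^{\alpha+o(1)}$, its posterior mean $\hat g$ after $T$ steps is $(\sqrt{2\alpha\log d},\varepsilon)$-regular with probability tending to one, uniformly over policies and menus.*

*Proof.* Label the elements of $S$. Its *type* records which tuples of labels are relations of length at most $K$. The number of types is bounded, and each has at most some constant number $n_0$ of relations.

Suppose $v_j$ lies in the span of $v_{j_1},\dots,v_{j_q}$. Clearing denominators gives a congruence
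$$Nj\equiv\sum_ln_lj_l\pmod d,\tag{6}$$
with $N\ge1$ and coefficients determined by the type. It has at most $N$ solutions $j$. Thus the frequencies in a flat $F$ can be chosen in $O(d^{\dim F})$ ways. A chi-squared tail bound and a union bound prove the first claim.

For the second claim, view $(g_J)_{|J|\le K}$ as a real vector. At step $t$ its posterior mean changes by $\zeta_tb_t$, where $b_t$ is known before $y_t$ is observed and $\zeta_t$ is conditionally standard Gaussian. The sum $\sum_tb_tb_t^\top$ is the decrease in covariance, so it is at most $I$. In particular, $\|b_t\|\le1$.

Fix $\delta>0$. A relation $J$ *opens* at the first $t$ with $\sum_{t'\le t}|b_{t',J}|^2>\delta$. This is also known before $y_t$ is observed. At most $T/\delta$ relations open. Order them by opening time, breaking ties lexicographically.

Write $\hat g_J=h'_J+h_J$, where $h'_J$ collects the increments before $J$ opens. The martingale $h'_J$ has quadratic variation at most $\delta$, and there are at most $d^K$ relations. With probability tending to one,
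$$\max_J|h'_J|\le C\sqrt{\delta K\log d}.\tag{7}$$

Given $S$ and $F$, go through the opened relations $J\subset F$ in order. Select a relation whenever it enlarges the span of those already selected. At most $\dim F$ are selected. Record the following data:

- The type and the flat.
- The labels of the selected relations, and their positions in the global opening order.
- For each label in their span, which solution of (6) gives its frequency, using the shortest initial segment of selected relations whose span contains it.

There are $O((T/\delta)^{\dim F})$ possible records. Given the record, each opened $J\subset F$ can be identified by the time it opens.

Each record thus defines a martingale of bounded dimension. Its coordinate with given labels receives the increment $\zeta_tb_{t,J}$ once those labels have been identified as an open relation $J$, and receives zero otherwise. For the correct record, the terminal value is $(h_J)_{J\subset F}$. Its quadratic variation in each unit direction is then at most $(1+\sqrt{n_0\delta})^2$. Indeed, $\sum_tb_tb_t^\top\preceq I$, and the omitted entries have total square at most $n_0\delta$.

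A martingale with conditionally Gaussian increments exceeds $u$, while having quadratic variation at most $v$, with probability at most $e^{-u^2/2v}$. Apply this to all records and to a $\delta$-net of directions. With probability tending to one, for all $S$ and $F$,
$$\|(h_J)_{J\subset F}\|\le\frac{1+\sqrt{n_0\delta}}{1-\delta}\sqrt{(2\alpha\dim F+\delta)\log d}.$$
Combine this with (7) and take $\delta$ small. ∎

### B.2 Merging Sinusoids

Let $\kappa_K(u)=\sum_{k\le K}a_ku^k$. By (1), its derivatives of positive even order are nonnegative on $\mathbb R$. For a bounded symmetric random variable $X$, define
$$\Psi_X(u)=\mathbb E\kappa_K(u+X)-\kappa_K(u)=\sum_{n\ge1}\frac{\kappa_K^{(2n)}(u)}{(2n)!}\,\mathbb EX^{2n}.\tag{8}$$
Both $\kappa_K$ and $\Psi_X$ are convex.

**Lemma B.2.** *Let $m_1\ge\dots\ge m_r>0$. Put $M_i=\sum_{l\le i}m_l$ and $X_i=\sum_{l\le i}m_l\cos\theta_l$, with $M_0=X_0=0$. Then, pointwise,*
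$$\sum_{i=1}^r(2i-1)\big(\Psi_{X_i}-\Psi_{X_{i-1}}\big)\le\Psi_{M_r\cos\theta}.$$

*Proof.* Let $B,B'$ be independent $\mathrm{Bin}(n,q)$ variables with $q\le1/2$. Using cube roots of unity,
$$3\,\mathbb P(B=B')\le3\,\mathbb P(B\equiv B'\bmod3)=1+2\big(1-3q(1-q)\big)^n\le1+2(1-q)^{2n}.$$
Rearranging gives
$$\mathbb P(B\ne B')\ge2\,\mathbb P(B=B'\ge1).\tag{9}$$

Now let $N,N'$ be independent multinomial vectors with $n$ trials and probabilities $(m_l/M_i)_{l\le i}$. Put $\pi_i=\mathbb P(N=N',\,N_i\ge1)$. Expanding the moments gives
$$\mathbb EX_i^{2n}-\mathbb EX_{i-1}^{2n}=M_i^{2n}\,\pi_i\,\mathbb E\cos^{2n}\theta.$$

For $l<i$, let $E_l$ be the event that $N$ and $N'$ differ exactly in coordinates $l$ and $i$. Condition on all other coordinates, on the event that these agree. Applying (9) with $q=m_i/(m_i+m_l)$ gives $\mathbb P(E_l)\ge2\pi_i$.

The events $E_1,\dots,E_{i-1}$ and $\{N=N',N_i\ge1\}$ are disjoint, and each implies $N_i+N'_i\ge1$. Therefore
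$$(2i-1)\pi_i\le1-(M_{i-1}/M_i)^{2n}.$$
Multiply by $M_i^{2n}\,\mathbb E\cos^{2n}\theta$ and sum over $i$. The right side telescopes to $\mathbb E(M_r\cos\theta)^{2n}$. Now use (8). ∎

### B.3 The Value of a Regular Array

**Lemma B.3.** *If $g$ is $(L,\varepsilon)$-regular, then $Q_s(g)\le L(\Lambda+\sqrt\varepsilon+\varepsilon)$.*

We use Edmonds' (1970) theorem on matroid bases. A nonnegative weight vector is a convex combination of indicators of bases if its total equals the rank of the matroid and each subset weighs at most its own rank.

*Proof.* Fix $p$ with support $S$, and write $p(F)=\sum_{v_j\in F}p(j)$.

*Step 1: comparison with independent sinusoids.* Start from $F_0=\{0\}$. Until the whole space is reached, choose a flat $F_b\supsetneq F_{b-1}$ maximizing
$$\rho_b=\frac{p(F_b)-p(F_{b-1})}{\dim F_b-\dim F_{b-1}}.$$
By maximality, the $\rho_b$ are nonincreasing. Put $n_b=\dim F_b$ and $m_0=p(F_0)$, and set $m_i=\rho_b$ for $n_{b-1}<i\le n_b$. Define $Y_i$ from these masses as in Section 3, and let $W_i=\mathbb E\kappa_K(Y_i)$.

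Let $\chi$ be a Haar-random character of the lattice generated by the $v_j$, and put
$$Z_b=\sum_{v_j\in F_b}p(j)\chi(v_j).$$
This is real by symmetry. Its $k$th moment is the total mass of the $k$-tuples in $F_b$ whose vectors sum to zero, and these include all the relations. Hence
$$\sum_{J\subset F_b,\ J\not\subset F_{b-1}}w_J\le\mathbb E\kappa_K(Z_b)-\mathbb E\kappa_K(Z_{b-1}).$$

By maximality of $\rho_b$, the weights $p(j)/\rho_b$ on $F_b\setminus F_{b-1}$ satisfy Edmonds' conditions in $F_b/F_{b-1}$. On any basis of this quotient, the values of $\chi$ are independent, uniform, and independent of its values on $F_{b-1}$.

Let $X=Y_{n_b}-Y_{n_{b-1}}$, independent of $\chi$. Jensen's inequality over the bases gives
$$\mathbb E\varphi(Z_b)\le\mathbb E\varphi(Z_{b-1}+X)\quad\text{for every convex }\varphi.$$
By induction, $\mathbb E\varphi(Z_b)\le\mathbb E\varphi(Y_{n_b})$. Using convexity of $\kappa_K$ and then of $\Psi_X$, we obtain
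$$\sum_{J\subset F_b,\ J\not\subset F_{b-1}}w_J\le\mathbb E\Psi_X(Z_{b-1})\le\mathbb E\Psi_X(Y_{n_{b-1}})=W_{n_b}-W_{n_{b-1}}.\tag{10}$$

*Step 2: using regularity.* Within each block of equal masses, the increments $W_i-W_{i-1}$ are nondecreasing, by convexity of $\Psi_{\rho_b\cos\theta}$. The least concave majorant of $i\mapsto W_i$ therefore has its breakpoints among the $n_b$. Let its segments have lengths $r_c$ and slopes $\lambda_c^2$, with $1\ge\lambda_1\ge\lambda_2\ge\dots\ge0$.

Consider the relations in the flat at the end of segment $c$ but not in the flat at its start. Let $Lz_c$ be the Euclidean norm of $g$ on them. By (10) and Cauchy–Schwarz, they contribute at most
$$Lz_c\lambda_c\sqrt{r_c}\le\tfrac12L\lambda_c(z_c^2+r_c).$$
Regularity gives $\sum_{c'\le c}z_{c'}^2\le\varepsilon+\sum_{c'\le c}r_{c'}$. Relations in $F_0$ contribute at most $L\sqrt\varepsilon$. Summation by parts yields
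$$\sum_J|g_J|\sqrt{w_J}\le L\Big(\sqrt\varepsilon+\varepsilon+\sum_c\lambda_cr_c\Big).\tag{11}$$

*Step 3: merging each segment.* Let $m'$ consist of $m_0$ followed by the total masses $m'_c$ of the segments. Let $Y'_c$ be the corresponding sums.

Suppose segment $c$ starts at $n$. Then $W_{n+i}-W_n\le i\lambda_c^2$, with equality at $i=r_c$. Summation by parts and Lemma B.2 give
$$r_c^2\lambda_c^2\le\sum_{i=1}^{r_c}(2i-1)(W_{n+i}-W_{n+i-1})\le\mathbb E\Psi_{m'_c\cos\theta}(Y_n).$$
By Jensen's inequality within each earlier segment, replacing $Y_n$ by $Y'_{c-1}$ can only increase the last expectation. Replacing $\kappa_K$ by $\kappa$ adds nonnegative terms. Thus $r_c^2\lambda_c^2\le V_c(m')$, and the sum in (11) is at most $\Lambda$. ∎

## C Proofs of the Main Results

### C.1 Proof of Theorems 4.1 and 4.2

*Reward of Fourier Pursuit.* Padding changes $f$ only through relations that contain a frequency of $u$. The spectrum of $u$ is uniform on $\Omega(d)$ frequencies. Conditioning on all steps except the first one in that set, as in Lemma A.1, shows that the change has variance $O(1/d)$. There are at most $rd^r$ possible queries, so the expected largest change is $o(1)$. The expected largest averaged noise in a stage is $O(\sigma)$.

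Observations before stage $i$ involve no relation containing a frequency of pool $i$ or its negative. Lemma 3.1 therefore applies conditionally on them, and gives
$$\mathbb E\big[f(x^{(i)})-f(x^{(i-1)})\big]\ge(1-o(1))\sqrt{2V_i(m)\log n}-O(1).$$
Also $\mathbb Ef(x^{(0)})=0$ and $\log n\sim\log\min(T,d)$. Exploration takes $o(T)$ steps, each with expected absolute reward $O(\sqrt{\log d})$. This proves part 2 of Theorem 4.2.

Taking $T=d$ proves the lower bound in Theorem 4.1. Since $\mathbb E\sup|f|=O(\sqrt{\log d})$, it also shows that $\Lambda<\infty$.

*Upper bounds.* Fix $K$ and $\varepsilon$, and take $s$ from Lemma A.3. We have $Q_s(g)\le C\max_J|g_J|$, whose second moment is $O(\log d)$. By Jensen's inequality, the same holds for $\hat g$. The exceptional events in Lemma B.1 thus contribute $o(\sqrt{\log d})$ to expectations. Lemmas A.1, A.3, B.1 and B.3 give
$$\limsup_{d\to\infty}\frac{\mathbb E\max f}{\sqrt{2\log d}}\le(1+\varepsilon)(\Lambda+\sqrt\varepsilon+\varepsilon)+\varepsilon+CK^{-1/4}\sqrt{\log K}.$$
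Letting $\varepsilon\to0$ and then $K\to\infty$ proves Theorem 4.1. It also proves part 1 of Theorem 4.2 for $\alpha\ge1$.

Now let $\alpha<1$. Since $P_g$ is linear in $g$ and $x_t$ is determined by the history,
$$\mathbb Ef(x_t)\le\mathbb E\sup_xP_{\hat g}(x)+\mathbb E\sup|f^{>K}|.$$
Jensen's inequality gives $\mathbb E\mathcal R(\hat g)\le\mathbb E\mathcal R(g)$. The preceding argument now applies with $L=\sqrt{2\alpha\log d}$, which proves part 1. The regret limit follows by choosing $m$ near the supremum in (3). ∎

### C.2 Proof of Theorem 5.1

Let $\vartheta$ collect the real and imaginary parts of the $g_J$ with $|J|\le K$. Its dimension is at most $D$. Given the history $H$ before step $t$, write
$$f-\mu_{t-1}=\big(\mathbb E[f\mid H,\vartheta]-\mu_{t-1}\big)+\big(f^{>K}-\mathbb E[f^{>K}\mid H,\vartheta]\big).$$

The first term equals $\langle\psi_t(x),\xi\rangle$, where $\xi$ is conditionally standard Gaussian of dimension at most $D$, and $\|\psi_t(x)\|=s_t(x)\le1$. The second has expected supremum norm at most $2\,\mathbb E\sup|f^{>K}|$. By the choice of $x_t$, the expected regret at step $t$ is at most
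$$\beta\,\mathbb Es_t(x_t)+\mathbb E(\|\xi\|-\beta)_++2\,\mathbb E\sup|f^{>K}|.$$
Gaussian concentration bounds the middle term by $C/T$.

Let $\Sigma_t$ be the posterior covariance of $\vartheta$. Gaussian conditioning gives
$$\frac{\det\Sigma_{t-1}}{\det\Sigma_t}=1+\frac{s_t^2(x_t)}{\sigma^2+\tilde\sigma_{t-1}^2(x_t)}\ge1+\frac{s_t^2(x_t)}{1+\sigma^2}.$$
Revealing $f^{>K}$ could only increase the precision of $\vartheta$, so $\Sigma_T^{-1}\preceq(1+T/\sigma^2)I$. Hence $\sum_ts_t^2(x_t)\le C_\sigma D\log T$.

Since $D\le2T^{1/4}$, Cauchy–Schwarz yields
$$\mathbb ER_T\le C_\sigma T^{3/4}\sqrt{\log T}+2T\,\mathbb E\sup|f^{>K}|.$$
Lemma A.1 bounds the second term. The resulting bound also absorbs the first term, because $K\le\log T$. ∎
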